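\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\DeclareMathOperator{\td}{d\!}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Stability of Sparse Frequency Estimation\\ via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diederichs derived the well-posedness of sparse frequency estimation from a lower bound for the samples of an exponential sum whose frequencies may collide in pairs. We give a short proof of this bound, using only Bessel's inequality for four exponentials and Parseval's identity on the circle. Bandlimited interpolation, Poisson summation and the estimation of infinite series are avoided. The original statement contains a miscalculated phase factor, which we correct. We keep the separation condition, recover all three constants and improve one of them. The resulting estimate for Vandermonde matrices has the best possible constant.
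\end{abstract}
\textbf{AMS subject classifications.} 65T40, 42C15, 15A18

\section{Introduction}

Many tasks in signal processing amount to recovering an exponential sum
\[ f(x)=\sum_{y\in Y} c_y e^{2\pi i yx},\qquad c_y\in\C, \]
from its samples $f(1),\dots,f(N)$. The frequencies form a finite set $Y=Y^f\subset\T=\R/\Z$. Stable recovery requires that two sums with similar samples have similar frequencies. Even if both sums have well-separated frequencies, those of their difference can come in arbitrarily close pairs. One therefore needs a lower bound for $\sum_{k=1}^N|f(k)|^2$ that tolerates such pairs. A bound of this kind is the main result of Diederichs \cite[Theorem 3.6]{diederichs}.

His proof rests on an extremal bandlimited minorant $\phi$ of the indicator function of $[0,3]$, and most of the work goes into establishing its properties. Our starting point is the identity
\begin{equation}\label{eqPhi}
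\phi=s_1^2+s_2^2+2s_0s_3,\qquad\text{where}\quad s_j(x)=\frac{\sin\pi(x-j)}{\pi(x-j)}.
\end{equation}
The numbers $s_j(x)$ are Fourier coefficients of a function of norm one, so $\phi\le 1$ by Bessel's inequality. Moreover, as \eqref{eqPhi} is quadratic, Parseval's identity turns the samples weighted by $\phi$ into an integral over short arcs around the frequencies. Distant frequencies do not interact because their arcs are disjoint.

In Section \ref{secEarlier} we recall the original statement, explain how it has to be corrected, and discuss earlier proofs. Section \ref{secMain} contains the complete proof. The consequences for Vandermonde matrices and for well-posedness are drawn in Sections \ref{secVander} and \ref{secWellPosed}.

Throughout, we write
\[ e(x)=e^{2\pi i x},\qquad q=\frac{3}{N+1}. \]
Distances between frequencies are wrap-around distances, $|y-y'|_\T=\min_{k\in\Z}|y-y'-k|$. The inner product of $L^2(\T)$ is $\langle F,G\rangle=\int_\T F\overline{G}$.

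\section{Connection to Earlier Estimates}\label{secEarlier}

We call $Y$ \emph{admissible} if every $y\in Y$ has at most one other element of $Y$ at distance less than $q$. Such a set consists of isolated points and pairs. As in \cite{diederichs}, we collect the isolated points in $Y_3$ and one point of each pair in $Y_1$. The partner of $y\in Y_1$ is called $n(y)$, and the partners form $Y_2$. Finally, $d_y\in(-\frac12,\frac12]$ denotes the difference $n(y)-y$ modulo one.

The bound in question has the form
\begin{equation}\label{eqMain}
\begin{aligned}
\sum_{k=1}^N|f(k)|^2\ge \frac23(N+1)\sum_{y\in Y_3}|c_y|^2
+\sum_{y\in Y_1}\Big[&\frac{N+1}{3}\,|c_y+\omega_yc_{n(y)}|^2\\
&+C(N+1)^3d_y^2\,|c_y-\omega_yc_{n(y)}|^2\Big],
\end{aligned}
\end{equation}
with phase factors $\omega_y$ that do not depend on the coefficients. In \cite{diederichs} the constant is $C=\pi^2/(2\cdot3^5)$. Taken literally, the statement printed there is false. The following examples show what has to be changed; they play no role in the proof.

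\textbf{The Phase}: The proof in \cite{diederichs} defines $\omega_y=\exp(-i\Arg\hat\phi_N(d_y))$, where $\hat\phi_N$ is the Fourier transform of $\phi(q\,\cdot)$. This number equals $\pm e^{\pi i(N+1)d_y}$, but it enters the statement as $e^{-3\pi i(n(y)-y)}$. With the latter value, \eqref{eqMain} fails for $f(x)=1-e\big(\tau(x-\frac{N+1}2)\big)$ and small $\tau>0$. Indeed, to leading order in $\tau$ the left-hand side is $\frac{\pi^2}3\tau^2(N+1)N(N-1)$, while the first term in the bracket is already $\frac{\pi^2}3\tau^2(N+1)(N+4)^2$.

\textbf{The Sign}: One cannot always take the plus sign, as is done in \cite[(9)]{diederichs}. Let $N=9$ and $f(x)=h(x-5)$ with $h(x)=(1+e(x/5))(1-e(x/2))$. The frequencies form the two pairs $\{0,\frac15\}$ and $\{\frac12,\frac7{10}\}$. The left-hand side of \eqref{eqMain} is $32(\cos^2\frac\pi5+\cos^2\frac{3\pi}5)=24$, whereas with the plus sign the right-hand side is $80/3$.

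\textbf{Tacit Assumptions}: The proof in \cite{diederichs} treats the pairs as disjoint, although the hypotheses do not require $n$ to be injective. Injectivity cannot be dispensed with. For $N\ge8$, take $Y_2=\{0\}$, $Y_1=\{\pm\tau\}$ and $c_0=1$, and let $\tau\uparrow q$ and $c_{\pm\tau}\to0$. Then \eqref{eqMain} would give $N\ge(\frac23+\frac{\pi^2}{27})(N+1)$, whatever the phases. Once $n$ is injective, the original hypotheses say that $Y$ is admissible. (Points of $Y_2$ without a partner can be moved to $Y_3$, which strengthens the claim.) Lastly, $f=1$ shows that $N\ge2$ is necessary.

\medskip
The strategy of weighting $|f|^2$ so that distant frequencies decouple goes back to Ingham \cite{ingham}. Sharp constants come from the extremal functions of Beurling and Selberg, see \cite{vaaler, moitra}. Pairs of close frequencies were treated in this way by Baiocchi, Komornik and Loreti \cite{bkl}, and for discrete samples by Komornik and Loreti \cite{kl}, with unspecified constants. Hockmann and Kunis \cite{hk} obtain explicit constants, in any dimension, from a weight built on the Hann window. Their constant for isolated frequencies is smaller than the one in \eqref{eqMain}.

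To reach the constants in \eqref{eqMain}, Diederichs constructs $\phi$ by Hermite interpolation in the Paley--Wiener space. He shows $\phi\le1$ by expanding $\pi^2/\sin^2\pi x$ in partial fractions and estimating the tails with the trapezoidal rule. He then computes $\hat\phi$ and applies Poisson summation. Below, these steps are replaced by Bessel's inequality, Parseval's identity and one integral of a cosine. We retain his weight and the final diagonalization of a form in two variables. We also prove the sign condition on $\phi$ and the bound for the interaction within a pair, which are only partly verified in \cite[Lemmas 3.4 and 3.5]{diederichs}.

Spreading each coefficient over a short interval and applying Parseval's identity is the idea behind Gallagher's lemma \cite{gallagher}, see also \cite{cl}, where it gives upper bounds. What we add is the representation \eqref{eqPhi}, which we have not seen elsewhere and which makes this idea yield a sharp lower bound.

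\section{Overlapping Arcs and Stability}\label{secMain}

We take \eqref{eqPhi} as the definition of $\phi$ and note that
\begin{equation}\label{eqSinc}
s_j(x)=\int_{-1/2}^{1/2}e(xu)\,e(-ju)\td u .
\end{equation}

\begin{lemma}\label{lemPhi}
We have $\phi\le1$ on $\R$ and $\phi\le0$ outside $(0,3)$.
\end{lemma}
\begin{proof}
By \eqref{eqSinc} and Bessel's inequality, $\phi\le s_0^2+s_1^2+s_2^2+s_3^2\le1$. Clearly $\phi(0)=\phi(3)=0$. Outside $[0,3]$ the number $p=x(x-3)$ is positive, and
\[ \phi(x)=\frac{\sin^2\pi x}{\pi^2}\left(\frac{2p+5}{(p+2)^2}-\frac2p\right)=-\frac{\sin^2\pi x}{\pi^2}\cdot\frac{3p+8}{p(p+2)^2}\le0.\qedhere \]
\end{proof}

The interaction of two frequencies at distance $qw$ will be measured by
\[ \kappa(w)=(1-w)\cos\pi w+\frac{\sin3\pi w}{3\pi},\qquad 0\le w<1. \]

\begin{lemma}\label{lemKappa}
We have $|\kappa(w)|\le1-w^2$.
\end{lemma}
\begin{proof}
Let $w\le\frac12$. Concavity gives $\sin(\pi w/2)\ge\sqrt2\,w$, so
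\begin{equation}\label{eqCos}
0\le\cos\pi w\le1-4w^2 ,
\end{equation}
and $|\kappa(w)|\le(1-w)(1-4w^2)+w\le1-w^2$.

For $w>\frac12$, write $\kappa(w)=(1-w)(\cos\pi w+\frac{\sin t}{t})$ with $t=3\pi(1-w)$. The two summands lie in $[-1,0]$ and $[-\frac1\pi,1]$, so their sum has modulus at most $1+\frac1\pi\le 1+w$.
\end{proof}

These two inequalities are all we need for the main theorem.

\begin{theorem}\label{thmMain}
Let $N\ge2$ and let $Y^f$ be admissible. Then \eqref{eqMain} holds with
\[ C=\frac1{27}>\frac{\pi^2}{2\cdot3^5}\qquad\text{and}\qquad\omega_y=\pm e^{\pi i(N+1)d_y}. \]
The sign is that of $\kappa(|d_y|/q)$ if $N\ge5$, and that of $\sin(\pi N|d_y|)$ if $N\le4$; at a zero, either sign may be used. In particular, it is positive whenever $|d_y|\le\frac1{N+1}$.
\end{theorem}

\begin{proof}
Assume first that $N\ge5$, that is, $q\le\frac12$. For $y\in Y$ and $j=0,\dots,3$, define $g_{j,y}\in L^2(\T)$ on the arc of length $q$ centered at $y$ by
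\[ g_{j,y}(y+qu)=e(-ju),\qquad |u|<\tfrac12, \]
and let it vanish elsewhere. By \eqref{eqSinc}, the function $F_j=\sum_{y}c_yg_{j,y}$ satisfies
\[ \int_\T F_j(t)e(kt)\td t=q\,s_j(qk)f(k),\qquad k\in\Z. \]
Since $0<qk<3$ exactly for $k=1,\dots,N$, Lemma \ref{lemPhi} and Parseval's identity give
\begin{equation}\label{eqParseval}
\begin{aligned}
q^2\sum_{k=1}^N|f(k)|^2&\ge q^2\sum_{k\in\Z}\phi(qk)|f(k)|^2\\
&=\langle F_1,F_1\rangle+\langle F_2,F_2\rangle+\langle F_0,F_3\rangle+\langle F_3,F_0\rangle .
\end{aligned}
\end{equation}

We expand the last line and compute the factor of $c_y\overline{c_{y'}}$. If $|y-y'|_\T\ge q$, the two arcs are disjoint and the factor is zero. Otherwise $y'=y+qw$ with $|w|<1$. As $q\le\frac12$, the arcs then share exactly the points $t=y+q(u+\frac w2)$ with $|u|<\frac{1-|w|}2$, and there
\[ g_{j,y}(t)\,\overline{g_{l,y'}(t)}=e\big((l-j)u-(j+l)\tfrac w2\big). \]
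Summing over $(j,l)=(1,1),(2,2),(0,3),(3,0)$ and integrating, we find the factor
\[ 2q\,e^{-3\pi iw}\int_{|u|<\frac{1-|w|}{2}}(\cos\pi w+\cos6\pi u)\td u=2q\,e^{-3\pi iw}\kappa(|w|). \]
For $y'=y$ this is $2q$, and for $y'=n(y)$ we have $3w=(N+1)d_y$. Put $b_y=e^{\pi i(N+1)d_y}c_{n(y)}$, $\alpha=2/q$ and $\beta_y=\alpha\kappa(|d_y|/q)$. Then \eqref{eqParseval} reads
\begin{equation}\label{eqBlocks}
\begin{aligned}
\sum_{k=1}^N|f(k)|^2&\ge\alpha\sum_{y\in Y}|c_y|^2+2\sum_{y\in Y_1}\beta_y\re(c_y\overline{b_y})\\
&=\alpha\sum_{y\in Y_3}|c_y|^2+\sum_{y\in Y_1}\left[\frac{\alpha+\beta_y}2|c_y+b_y|^2+\frac{\alpha-\beta_y}2|c_y-b_y|^2\right].
\end{aligned}
\end{equation}
The larger of the two weights $(\alpha\pm\beta_y)/2$ is at least $1/q=(N+1)/3$. By Lemma \ref{lemKappa}, the smaller one is at least $d_y^2/q^3=(N+1)^3d_y^2/27$. This is the claim.

If $N\in\{2,3,4\}$, then $q>\frac12$, so a nonempty $Y$ is one point or one pair. Expanding $|f(k)|^2$ shows that \eqref{eqBlocks} is an equality for
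\[ \alpha=N\ge\frac2q,\qquad\beta_y=\sum_{k=1}^Ne\big(d_y(k-\tfrac{N+1}2)\big)=\frac{\sin\pi Nd_y}{\sin\pi d_y}. \]
By \eqref{eqCos}, the sum of two consecutive terms of $\beta_y$ has modulus $2\cos\pi d_y\le2-8d_y^2$. Hence $(\alpha-|\beta_y|)/2\ge4\lfloor N/2\rfloor d_y^2\ge(N+1)^3d_y^2/27$, and we conclude as before.
\end{proof}

For $N\ge5$, our $\omega_y$ is precisely the phase defined in the original proof, since the formula for $\hat\phi$ in \cite{diederichs} can be written as $\hat\phi(w)=2e^{-3\pi iw}\kappa(|w|)$. We add some comments on the bound.

\textbf{Sharpness}: Let $N+1=3m$ and
\begin{equation}\label{eqComb}
f(x)=\sum_{j=0}^{m-1}e(jx/m).
\end{equation}
All frequencies are isolated, and the only nonzero samples are $f(m)=f(2m)=m$. Both sides of \eqref{eqMain} equal $2m^2$, so the constant $\frac23$ is optimal.

\textbf{Symmetric Samples}: One may always use the plus sign, at the price of a factor $\frac23$ in one term. For $w\ge\frac12$ we have $(1-w)\cos\pi w\ge-\pi(1-w)(w-\frac12)\ge-\frac\pi{16}$. Hence $\kappa\ge-\frac{\pi}{16}-\frac1{3\pi}>-\frac13$ on $[0,1)$, and $\beta_y\ge-\alpha/3$ in \eqref{eqBlocks} for $N\ge5$. The same is true for $N=3$, where $\beta_y=1+2\cos2\pi d_y$. Now let $N=2K+1$ with $K\ge1$ and apply \eqref{eqBlocks} to $f(\cdot-K-1)$. The shift cancels the phase factors, and we obtain
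\begin{equation}\label{eqSym}
\sum_{k=-K}^K|f(k)|^2\ge\frac2q\sum_{y\in Y_3}|c_y|^2+\sum_{y\in Y_1}\left[\frac2{3q}|c_y+c_{n(y)}|^2+\frac{d_y^2}{q^3}|c_y-c_{n(y)}|^2\right].
\end{equation}

\section{Smallest Singular Values of Vandermonde Matrices}\label{secVander}

Let $V_N(Y)$ be the matrix with entries $e(ky)$, where $k=0,\dots,N-1$ and $y\in Y$. Discarding the phase information in Theorem \ref{thmMain} gives a bound for its smallest singular value $\sigma_{\min}$.

\begin{corollary}
Let $N\ge2$ and $0<\tau\le q$. If $Y$ is admissible and its points have mutual distances at least $\tau$, then
\[ \sigma_{\min}^2\ge\frac2{27}(N+1)^3\tau^2 . \]
The constant $\frac2{27}$ cannot be increased.
\end{corollary}
\begin{proof}
Shifting the row index to $k=1,\dots,N$ multiplies the columns by numbers of modulus one and preserves the singular values. Both weights in the bracket of \eqref{eqMain} are at least $\tau^2/q^3$, and the weight of $Y_3$ is at least $2\tau^2/q^3$. The parallelogram law gives the bound. Equality holds for the frequencies of \eqref{eqComb} with $\tau=q$.
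\end{proof}

The constant in \cite[Corollary 4.2]{diederichs} is $\pi^2/(2\cdot3^5)$, which is smaller by a factor of about $3.6$. Under stronger separation assumptions, pairs of nodes have also been treated by Schur complements \cite{kn}, and clusters of any size by periodic interpolation \cite{clz}.

\section{Well-posedness}\label{secWellPosed}

Finally, we return to the comparison of two exponential sums and recover \cite[Corollary 5.1]{diederichs} with better constants.

\begin{corollary}
Let $K\ge1$ and $q=\frac3{2K+2}$. Let $f$ and $g$ be exponential sums, each with frequencies at mutual distances at least $2q$, whose coefficients $c^f_y$ and $c^g_y$ have modulus at least $c_{\min}>0$. Suppose that
\[ E:=\sum_{k=-K}^K|f(k)-g(k)|^2<\frac43(K+1)c_{\min}^2 . \]
Then there is a unique bijection $n:Y^f\to Y^g$ with $|y-n(y)|_\T<q$ for all $y$, and
\[ \sum_{y\in Y^f}\left[\frac{4(K+1)}9\,|c^f_y-c^g_{n(y)}|^2+\frac{8(K+1)^3}{27}\,|y-n(y)|_\T^2\,|c^f_y+c^g_{n(y)}|^2\right]\le E . \]
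\end{corollary}
\begin{proof}
By the triangle inequality, each frequency of one sum has at most one frequency of the other at distance less than $q$. Thus $Y^f\cup Y^g$ is admissible, and \eqref{eqSym} applies to $f-g$. A frequency without a counterpart in the other sum would contribute at least $\frac2qc_{\min}^2>E$, so the bijection exists. Each pair with $y\ne n(y)$ contributes the stated term. A common frequency $y=n(y)$ is isolated and contributes $\frac2q|c_y^f-c_y^g|^2$, which is three times the stated term.
\end{proof}

\end{document}
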